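# Single selectors and the cost of exact recovery in threshold group testing without gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing without gap, a pool is positive exactly when it contains at least $u$ defective items. We study non-adaptive designs that work for every set of exactly $d$ defectives among $n\ge 2d$ items. By symmetry we may take $u\le (d+1)/2$. Bui, Chee and Vu build such designs from single selectors. We ask whether single selectors are necessary, what they cost, and how much can be recovered without them.

We show that exact recovery forces a single selector through every pair of items, and that it needs $\Omega(\min\{d^2/u,\,n\})$ tests. This improves the bound of De Marco et al. by a factor of $u$. For $n\ge d^2/u$ it is within $O(\sqrt u\log(n/d))$ of their upper bound. In contrast, once $u$ exceeds an absolute constant, $O(d\log n\log u)$ tests suffice to recover every defective set with fewer than $d/u^{1/3}$ errors, in time polynomial in $n$. Both results are special cases of bounds that trade tests against errors.

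## I. Introduction

Group testing identifies a few defective items in a large population by testing pools of items [1]. In the standard model, one defective item makes a pool positive. In the threshold group testing (TGT) model of Damaschke [2], taken here without gap, $u$ of them are required. We consider non-adaptive designs in the combinatorial setting: all pools are fixed in advance, and the guarantee must hold for every defective set.

Bui, Chee and Vu [3] introduced *single selectors* for this problem. These are families of pools such that every $d$-set meets some pool in exactly a prescribed number of items. The design in [3] uses a single selector to obtain a pool that sits at the threshold, and then modifies that pool with disjunct matrices.

This raises a question about the problem itself. *Must a design pay for pools that sit exactly at the threshold, and how much of the defective set can be recovered without paying for them?*

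### A. Problem definition

Let $[n]=\{1,\dots,n\}$, and let $P\subseteq[n]$ be the defective set, where $|P|=d$ is known. In $(n,d,u)$-TGT, a pool $R\subseteq[n]$ is positive if $|R\cap P|\ge u$ and negative otherwise. A non-adaptive design consists of $t$ pools and a decoder that maps the $t$ outcomes to a set $\widehat P$.

The design *makes fewer than $s$ errors* if $|\widehat P\,\triangle\,P|<s$ for every $d$-set $P$. Exact recovery is the case $s=1$. Throughout, we write
$$\bar u=\min\{u,\ d-u+1\}.$$

### B. Contributions

In an exact design, the pools that separate any two given items must form a single selector by themselves (Lemma 1). A quantitative form of this observation gives our first result.

**Theorem 1.** *Let $1\le u\le d\le n/2$, and let $s$ be an integer with $1\le s\le d/8$. Every non-adaptive design for $(n,d,u)$-TGT that makes fewer than $s$ errors has*
$$t>\frac{1}{71\,s}\,\min\Big\{\frac{d^2}{\bar u},\ n\Big\}$$
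*tests. If $u\le(d+1)/2$, this holds even when each test may have its own threshold in $\{1,\dots,u\}$.*

For example, when $u=\sqrt d$ and $n=d^2$, the lower bound for exact recovery rises from $\Omega(d\log d)$ to $\Omega(d^{3/2})$. Theorem 1 also implies that no threshold permits a near-linear design when $n\ge d^{4/3}$ and $d$ is only an upper bound on $|P|$.

**Corollary 1.** *Let $1\le u\le d\le n/2$. A non-adaptive design with threshold $u$ that exactly recovers every set $P$ with $u\le|P|\le d$ has at least $\frac1{71}\min\{d^{4/3},n\}$ tests.*

Our second result uses pools that are only near the threshold.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $1\le u\le d\le n/2$ and $Cd/\bar u\le s\le d/2$. There exists a non-adaptive design for $(n,d,u)$-TGT that makes fewer than $s$ errors with*
$$O\left(d\log\frac ns\left(\log\frac ds+\Big(\frac{d^3}{\bar u\,s^3}\Big)^{1/4}\right)\right)$$
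*tests and decoding time polynomial in $n$. In particular, if $\bar u$ exceeds an absolute constant, then $O(d\log n\log\bar u)$ tests suffice for $s=d/\bar u^{1/3}$.*

Suppose that $n\ge d^2$, that $\bar u$ exceeds this constant, and that we can afford $d\,\mathrm{polylog}(n)$ tests. Up to logarithmic factors, the two theorems place the best achievable value of $s/d$ between $\bar u^{-1}$ and $\bar u^{-1/3}$. Table I compares them with earlier bounds.

**Table I.** Non-adaptive TGT with exactly $d$ defectives, for $n\ge2d$ and $u\le d/2$. In the last row, $u$ exceeds an absolute constant.

| Bound | Recovery | Source | No. of tests | Decoding time |
|---|---|---|---|---|
| Lower | Exact | Counting | $\Omega(d\log(n/d))$ | |
| Lower | Exact | De Marco et al. [4] | $\Omega(\min\{d^2/u^2,\ n/u\})$ | |
| Lower | Exact | **Theorem 1** | $\Omega(\min\{d^2/u,\ n\})$ | |
| Upper | Exact | De Marco et al. [4] | $O(d^2u^{-1/2}\log(n/d))$ | Not considered |
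| Upper | Exact | Bui et al. [3] | $u^u\,\mathrm{poly}(d,\log n)$ | $u^u\,\mathrm{poly}(d,\log n)$ |
| Upper | $<d/u^{1/3}$ errors | **Theorem 2** | $O(d\log n\log u)$ | $\mathrm{poly}(n)$ |

### C. Related work

For $u=1$, the classical lower bounds come from superimposed codes [7]. For constant $u$ and at most $d$ defectives, Cheraghchi [6] gave nearly matching upper and lower bounds. Theorem 1 has no factor $\log n$, and its improvement concerns thresholds that grow with $d$.

The closest work is that of De Marco et al. [4] and of Chung, Matsumoto and Mazumdar [5]. The latter authors connect TGT with $u=d/2$ to *splitting systems* [12], which are single selectors whose prescribed intersection is $d/2$. Using a lemma of Hegedűs [11] and estimates on primes, they prove that a splitting system has at least $cd$ pools for large $d\le n/2$, with a constant $c<10^{-8}$. Corollary 2 below gives $d/2+1$ for every even $d\le n/2$.

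Kowalski and Pająk [8] showed that $((d/u)^2+d)\,\mathrm{polylog}(n)$ pools suffice if each pool $R$ returns $\min\{|R\cap P|,u\}$. Such a pool can be simulated by $u$ tests with thresholds $1,\dots,u$. Also, $n$ singleton tests with threshold one always suffice. Hence, for exact recovery with individual thresholds at most $u\le\sqrt d$, Theorem 1 is tight up to logarithmic factors. Recovery with a small probability of failure is a different problem, studied in [16]–[18].

In one-bit compressed sensing, the bounds of [14] for Gaussian measurements give $s$ errors on binary vectors from $d^{3/2}s^{-1/2}\,\mathrm{polylog}(n)$ measurements. At $u=d/2$, Theorem 2 uses $(d+d^{3/2}s^{-3/4})\,\mathrm{polylog}(n)$ tests.

Our proofs borrow several ideas. The degree argument in Lemma 2 is that of Alon and Füredi [9]. Applying it on a subcube along which one linear form is monotone follows work of Sauermann and Xu on hyperplane covers [10]. Sweeping through a sequence of pools until a count crosses its target goes back to Coppersmith's splitting systems [12]; see also [13]. Halving the error in rounds appears in [15], where the thresholds are chosen adaptively.

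## II. Preliminaries

### A. Notations

Capital letters denote sets, except for a few numerical parameters and random variables. Bold letters denote vectors. The indicator vector of a set $P$ is $\mathbf 1_P$. For $\mathbf z\in\mathbb R^n$ and $R\subseteq[n]$, we write $\mathbf z(R)=\sum_{j\in R}z_j$. We identify the rows of a measurement matrix with pools.

### B. Symmetry and tail bounds

Since $|P|=d$, a pool is positive at threshold $u$ if and only if its complement is negative at threshold $d-u+1$. The two thresholds are therefore equivalent. In the proofs of Theorems 1 and 2 we assume
$$u=\bar u\le (d+1)/2.$$

For a binomial random variable $N$ with mean $\mu$, and for $a>0$, we use the Chernoff bounds
$$\Pr[N\ge\mu+a]\le e^{-a^2/(2\mu+a)},\qquad \Pr[N\le\mu-a]\le e^{-a^2/(2\mu)}.\tag{1}$$

The appendix uses three more standard facts.

- *Berry–Esseen.* Consider a sum of independent centred variables, each bounded by $3$ in absolute value, with total variance $v$. After division by $\sqrt v$, its distribution function is within $3/\sqrt v$ of the standard normal one.
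- *Kolmogorov.* A martingale with last term $M$ reaches absolute value $a$ with probability at most $\mathbb E M^2/a^2$.
- *Doob.* A nonnegative submartingale $(S_i)$ with last term $S$ satisfies $\mathbb E\max_iS_i^2\le4\,\mathbb ES^2$.

## III. Lower bound

In this section we prove Theorem 1 and Corollary 1.

### A. Single selectors

**Definition 1** ([3])**.** A family of subsets of an $n$-set is an *$(m,d,n)$-single selector* if every $d$-subset meets some member of the family in exactly $m$ items. We also allow $m=0$.

The next lemma is a pairwise version of the observation in [5, Proposition 1.1].

**Lemma 1.** *Consider an exact design for $(n,d,u)$-TGT and two distinct items $i,j$. The pools that contain exactly one of $i$ and $j$, restricted to the other items, form a $(u-1,d-1,n-2)$-single selector.*

*Proof.* Let $D$ be a $(d-1)$-set that avoids $i$ and $j$. Some pool $R$ distinguishes $D\cup\{i\}$ from $D\cup\{j\}$. This pool contains exactly one of $i,j$ and satisfies $|R\cap D|=u-1$. ∎

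To defeat a small selector, we need a set that avoids a list of intersection sizes. If the size of the set were free, we could try to repair each violation by adding an item. Here its size is prescribed, so we exchange items instead. For subsets $E,A$ of a ground set $U$, define
$$\kappa(E,A)=\max\Big\{\min\{|E\setminus A|,\,|A\setminus E|\},\ \min\{|E\cap A|,\,|U\setminus(E\cup A)|\}\Big\}.$$
This is the largest number of disjoint exchanges that all move $|E\cap A|$ in the same direction.

**Lemma 2.** *Let $0\le h\le|U|$. Let $A_1,\dots,A_w$ be subsets of $U$, not necessarily distinct, and let $m_1,\dots,m_w$ be integers. Suppose that, for each $k$, every $h$-set $E\subseteq U$ with $|E\cap A_k|=m_k$ satisfies $\kappa(E,A_k)\ge k$. Then some $h$-set $E\subseteq U$ has $|E\cap A_k|\ne m_k$ for all $k$.*

*Proof.* We satisfy the conditions one at a time, starting from an arbitrary $h$-set. Suppose that $E$ satisfies the first $k-1$ conditions and that $|E\cap A_k|=m_k$.

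Since $\kappa(E,A_k)\ge k$, there are distinct $x_1,\dots,x_k\in E$ and distinct $y_1,\dots,y_k\in U\setminus E$ for which one of the following holds:

- $A_k$ contains every $y_j$ and no $x_j$;
- $A_k$ contains every $x_j$ and no $y_j$.

For $\mathbf c\in\{0,1\}^k$, let $E_{\mathbf c}$ be the $h$-set obtained from $E$ by replacing $x_j$ with $y_j$ whenever $c_j=1$. Then $|E_{\mathbf c}\cap A_k|\ne m_k$ for every $\mathbf c\ne\mathbf 0$.

Each $|E_{\mathbf c}\cap A_i|$ is an affine function of $\mathbf c$. Therefore
$$f(\mathbf c)=\prod_{i<k}\big(|E_{\mathbf c}\cap A_i|-m_i\big)$$
is a polynomial of degree less than $k$. Every monomial of $f$ omits some variable, so
$$\sum_{\mathbf c\in\{0,1\}^k}(-1)^{c_1+\dots+c_k}f(\mathbf c)=0.$$
Since $f(\mathbf 0)\ne0$, some $\mathbf c\ne\mathbf 0$ has $f(\mathbf c)\ne0$. The set $E_{\mathbf c}$ satisfies the first $k$ conditions. ∎

**Corollary 2.** *If $n\ge2d$, every $(m,d,n)$-single selector has at least $\min\{m,d-m\}+1$ pools.*

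*Proof.* Suppose that $|E|=d$ and $|E\cap A|=m$. Then $|E\setminus A|=d-m$, and one of $A\setminus E$ and $[n]\setminus(E\cup A)$ has at least $d/2$ items. Hence $\kappa(E,A)\ge\min\{m,d-m\}$. Lemma 2 therefore applies to any family of at most $\min\{m,d-m\}$ pools. ∎

*Example.* Let $U=[8]$, $h=4$, $A_1=\{1,2,3,4\}$, $A_2=\{1,2,5,6\}$ and $m_1=m_2=2$. The set $E=\{1,2,3,7\}$ satisfies only the first condition. The exchanges $3\to5$ and $7\to6$ give $f(\mathbf c)=1-c_1$. Taking $\mathbf c=(0,1)$ yields $\{1,2,3,6\}$, which meets both sets in three items.

### B. Main idea

Applying Corollary 2 directly to Lemma 1 gives only about $u$ tests. To get more, we first declare a random set of about $d/4$ items defective. Pools that this set makes positive can be ignored. A typical further item lies in only $O(tu/d)$ of the other pools. Lemma 2 defeats those pools unless there are $\Omega(d)$ of them, or some of them are very small. These two alternatives give the two terms in Theorem 1.

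### C. Proof of Theorem 1

We allow each pool $R$ to have a threshold $u_R\le u\le(d+1)/2$. Suppose, for a contradiction, that
$$t\le\frac1{71s}\min\{d^2/u,\ n\}.$$

*1) Choosing the items to confuse.* Put $b=\lfloor d/4\rfloor$. In a uniformly random ordering of $[n]$, let $B$ be the first $b$ items, $X$ the next $s$ items, and $Y$ the following $s$ items. Write $Z=X\cup Y$. Call a pool $R$ *open* if $|R\cap B|<u_R$, and define
$$W_1=\sum_{R\text{ open}}|R\cap Z|,\qquad W_2=\sum_{R\not\subseteq B}\frac{|R\cap Z|}{|R\setminus B|}.$$

Let $x$ be the item in any one of the $2s$ positions of $Z$. If $R$ is open and contains $x$, then $|R\cap(B\cup\{x\})|\le u$. Given the set $B\cup\{x\}$, the item $x$ is uniform in it. So this event has probability at most $u/(b+1)\le4u/d$, and
$$\mathbb EW_1\le 8stu/d.$$

Given $B$, the mean of $|R\cap Z|$ is $2s|R\setminus B|/(n-b)$. Since $n-b\ge7n/8$, we get $\mathbb EW_2\le16st/(7n)$. Consequently,
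$$\mathbb E\Big[\frac{8W_1}{d}+3W_2\Big]\le st\Big(\frac{64u}{d^2}+\frac7n\Big)\le1.$$
We can therefore fix $B,X,Y$ so that
$$W_1\le d/8\quad\text{and}\quad W_2\le1/3.\tag{2}$$

*2) Listing the conditions.* Let $U=[n]\setminus(B\cup Z)$ and $h=d-b-s$. Then
$$h\ge5d/8,\qquad |U|-h=n-d-s\ge7d/8.\tag{3}$$
For an $h$-set $E\subseteq U$, consider the two $d$-sets
$$P=B\cup E\cup X,\qquad P'=B\cup E\cup Y.$$

A pool that is not open is positive for both. An open pool $R$ distinguishes them exactly when
$$\min\{|R\cap X|,|R\cap Y|\}<u_R-|R\cap B|-|R\cap E|\le\max\{|R\cap X|,|R\cap Y|\}.$$
This holds for at most $|R\cap Z|$ values of $|R\cap E|$, and each of those values is at most $u-1$.

List all such pairs of a pool and a value as $(R_k,m_k)$ for $1\le k\le w$. Order them so that $\ell_k=|R_k\setminus B|$ is nondecreasing, and put $A_k=R_k\cap U$. By (2), we have $w\le d/8$ and
$$\frac k{\ell_k}\le\sum_{i\le k}\frac1{\ell_i}\le W_2\le\frac13.$$
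The bound $W_2\le1/3$ also gives $|R_k\cap Z|\le\ell_k/3$. Hence
$$|A_k|\ge2\ell_k/3\ge2k.$$

*3) Satisfying the conditions.* Let $E\subseteq U$ be an $h$-set with $|E\cap A_k|=m_k$. There are two cases.

- If $|A_k\setminus E|\ge k$, we use (3) and $m_k<d/2$ to obtain $|E\setminus A_k|=h-m_k\ge d/8\ge k$.
- If $|A_k\setminus E|<k$, then $|E\cap A_k|\ge k$. By (3), we also have $|U\setminus(E\cup A_k)|\ge7d/8-k\ge k$.

In both cases $\kappa(E,A_k)\ge k$. Lemma 2 now gives a set $E$ for which $P$ and $P'$ have identical outcomes. Since $|P\,\triangle\,P'|=2s$, the decoder makes at least $s$ errors on one of them. This is a contradiction. ∎

### D. Proof of Corollary 1

The design is exact on sets of size $d$ and on sets of size $u$. For sets of size $u$, the parameter $\bar u$ equals $1$. Theorem 1 with $s=1$ thus gives
$$71t\ge\min\{d^2/u,\ n\}\qquad\text{and}\qquad 71t\ge\min\{u^2,\ n\}.$$
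If the relevant set size is below $8$, the corresponding inequality follows from $t\ge1$ instead. Finally, $\max\{d^2/u,u^2\}\ge d^{4/3}$. ∎

## IV. Non-adaptive design

In this section we prove Theorem 2.

### A. Main idea

Suppose that we know $P$ up to $\sigma d$ errors. A competing candidate at about that distance from $P$ changes the count in a random pool of density $u/d$ by about $\sqrt{\sigma u}$. To reject the candidate, we only need a pool whose true count is that close to $u$. A *ladder* of nested pools is likely to contain one.

Near a fixed set there are far fewer candidates than there are $d$-sets in total. When $\sigma$ is small, we can therefore use fewer ladders and make each one finer. We include ladders for every dyadic value of $\sigma$, and the decoder halves its error once per value. All pools are fixed in advance.

### B. Encoding

Let $\lambda=\ln(en/s)$ and $p=u/d$. The *scales* are the numbers $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma>s/d$. For each scale, set
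$$r=\sqrt{\sigma u},\qquad\theta=\sigma+\frac1r,\qquad g=\frac r{400},\qquad J=\Big\lceil\frac{20}{g}\sqrt{\frac u\theta}\Big\rceil,\qquad L=\lceil C_1\theta d\lambda\rceil,$$
where $C_1$ is a sufficiently large absolute constant.

To build a ladder, give each item $j$ an independent uniform label $\xi_j\in[0,1]$. The ladder consists of the $2J+1$ pools
$$R_i=\{j:\xi_j\le\tau_i\},\qquad\tau_i=\frac{u+ig}{d},\qquad -J\le i\le J.$$
The design has $L$ independent ladders at each scale.

The hypothesis $s\ge Cd/u$ gives $r\ge\sqrt C$. For sufficiently large $C$, we therefore have $g\ge1$, $\theta\le2$, $p\le2/3$, and
$$20\sqrt{u/\theta}\le Jg\le40\sqrt{u/\theta}\le\frac{40u}r\le2^{-19}u.\tag{4}$$
In particular, $p/2\le\tau_i\le9p/8\le3/4$ for every $i$.

### C. Decoding

Start with $Q=\emptyset$. For each scale $\sigma$, in decreasing order, do the following.

1. Find $\mathbf x\in[0,1]^n$ such that
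$$\sum_jx_j=d,\qquad\sum_{j\in Q}(1-x_j)+\sum_{j\notin Q}x_j\le\sigma d,$$
and $\mathbf x(R)\le u-1$ for every negative pool $R$.
2. Replace $Q$ with $\{j:x_j\ge1/2\}$.

After the last scale, return $Q$.

### D. Correctness

Fix a scale $\sigma$. Call a ladder *tight for $P$* if one of its pools satisfies
$$u-3g\le|R_i\cap P|\le u-1.$$

**Lemma 3.** *With probability at least $1-e^{-d}$, for every $d$-set $P$, fewer than $L/40$ of the ladders at scale $\sigma$ fail to be tight for $P$.*

*Proof.* Fix $P$ and one ladder. The counts $|R_{-J}\cap P|$ and $|R_J\cap P|$ are binomial with means $u-Jg$ and $u+Jg$. By (1) and (4), the pool $R_{-J}$ is negative and the pool $R_J$ is positive, except with probability at most $2e^{-170/\theta}$.

Let $\xi_{(1)}<\dots<\xi_{(d)}$ be the labels of the items of $P$. Put $a=\lceil2g\rceil$, so that $a\le3g<u$. Spacings of uniform order statistics are exchangeable, so $\xi_{(u)}-\xi_{(u-a)}$ has the distribution of $\xi_{(a)}$. By (1),
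$$\Pr[\xi_{(u)}-\xi_{(u-a)}\le g/d]=\Pr[\mathrm{Bin}(d,g/d)\ge a]\le e^{-g/3}.$$

Outside these exceptional events, some index $i$ has $\tau_i<\xi_{(u)}\le\tau_{i+1}$. For this index,
$$\xi_{(u-a)}<\tau_{i+1}-g/d=\tau_i.$$
Thus $u-a\le|R_i\cap P|\le u-1$, and the ladder is tight.

A ladder therefore fails with probability at most $q=2e^{-170/\theta}+e^{-r/1200}$. We have $\theta\le2$, $r\ge1/\theta$ and $r\ge\sqrt C$. For sufficiently large $C$, it follows that
$$q\le\min\{2^{-80},\ e^{-1/(2400\theta)}\}.$$
The probability that at least $L/40$ ladders fail is then at most
$$2^Lq^{L/40}\le q^{L/80}\le e^{-2d\lambda},$$
provided that $C_1$ is sufficiently large. A union bound over the at most $e^{d\lambda}$ choices of $P$ completes the proof. ∎

The next lemma does not mention $P$, which is why about $\sigma d\lambda$ ladders suffice for it. It is proved in the appendix.

**Lemma 4.** *With probability at least $1-e^{-\sigma d}$, the following holds for every $\mathbf z\in[-1,1]^n$ with*
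$$\sum_jz_j=0,\qquad\|\mathbf z\|_1\le2\sigma d,\qquad\|\mathbf z\|_2^2\ge\sigma d/8.$$
*At least $L/40$ of the ladders at scale $\sigma$ satisfy $\mathbf z(R_i)\ge3g$ for all $i$.*

Both lemmas hold at all scales, except with probability at most $2\sum_{j\ge0}e^{-2^js}\le4e^{-s}$. This is less than one because $s\ge C$. Fix a design for which they all hold, and let $P$ be any $d$-set.

We show by induction that $|Q\,\triangle\,P|\le\sigma d$ at the start of scale $\sigma$. This is true for $\sigma=1$, where $Q=\emptyset$. Whenever it holds, $\mathbf 1_P$ satisfies the constraints of Step 1, so the decoder finds some $\mathbf x$.

The vector $\mathbf z=\mathbf x-\mathbf 1_P$ lies in $[-1,1]^n$ and has sum zero. It also satisfies
$$\|\mathbf z\|_1\le\|\mathbf x-\mathbf 1_Q\|_1+|Q\,\triangle\,P|\le2\sigma d.$$

Suppose that $\|\mathbf z\|_2^2\ge\sigma d/8$. By Lemmas 3 and 4, some ladder is tight for $P$ and has $\mathbf z(R_i)\ge3g$ for all $i$. This ladder contains a negative pool $R_i$ with
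$$\mathbf x(R_i)=|R_i\cap P|+\mathbf z(R_i)\ge(u-3g)+3g=u,$$
which contradicts Step 1. Hence $\|\mathbf z\|_2^2<\sigma d/8$.

Every item misclassified in Step 2 has $|z_j|\ge1/2$. The new set $Q$ therefore has fewer than $\sigma d/2$ errors, which completes the induction. At the last scale $\sigma d/2\le s$, so the output has fewer than $s$ errors.

### E. Complexity

At scale $\sigma$, we have $L=O(\theta d\lambda)$ and $J=O(1/\sqrt{\theta\sigma})$. The number of tests at this scale is
$$L(2J+1)=O\big(d\lambda\sqrt{\theta/\sigma}\big)=O\Big(d\lambda\big(1+(u\sigma^3)^{-1/4}\big)\Big).$$
There are $O(\log(d/s))$ scales. The terms $(u\sigma^3)^{-1/4}$ form a geometric progression whose sum is $O\big((d^3/(us^3))^{1/4}\big)$. This gives the stated number of tests.

The decoder solves $O(\log(d/s))$ linear programs, each of size polynomial in $n$. This proves Theorem 2. ∎

## V. Conclusion

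Exact non-adaptive TGT requires a single selector through every pair of items, and for $n\ge2d$ it needs $\Omega(\min\{d^2/\bar u,n\})$ tests. For large $\bar u$, pools that are only near the threshold already achieve an error fraction of $\bar u^{-1/3}$ with a number of tests that is linear in $d$ up to logarithmic factors.

Two gaps remain. For exact recovery with one common threshold and $n\ge d^2/\bar u$, the known bounds differ by a factor of $O(\sqrt{\bar u}\log(n/d))$. For near-linear designs, we have not determined the best error fraction between $\bar u^{-1}$ and $\bar u^{-1/3}$. It would also be useful to make the design of Theorem 2 explicit and to decode it in time $\mathrm{poly}(d,\log n)$.

## Appendix: Proof of Lemma 4

For one ladder and $\mathbf y\in\mathbb R^n$, define
$$M_i(\mathbf y)=\sum_jy_j\Big(1-\frac{\mathbb 1[\xi_j>\tau_i]}{1-\tau_i}\Big),\qquad -J\le i\le J.$$
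This is linear in $\mathbf y$. As a function of $i$, it is a mean-zero martingale with variance $\|\mathbf y\|_2^2\,\tau_i/(1-\tau_i)$. If $\mathbf y\in[-1,1]^n$, each of its independent summands has absolute value at most $3$. If $\sum_jy_j=0$, then
$$\mathbf y(R_i)=(1-\tau_i)M_i(\mathbf y).\tag{5}$$

Put $\gamma=2^{-30}$ and $k=\lceil2\sigma d/\gamma\rceil\le3\sigma d/\gamma$. Let $\mathcal N$ be the set of vectors in $[-1,1]^n$ that have at most $k$ nonzero coordinates, each a multiple of $\gamma$. Since $k\ge s$,
$$|\mathcal N|\le\sum_{j\le k}\binom nj(2/\gamma)^j\le e^{O(\sigma d\lambda)}.$$

*1) A lower estimate for a fixed vector.* Let $\mathbf y\in\mathcal N$ satisfy
$$\sigma d/32\le\|\mathbf y\|_2^2\le2\sigma d.\tag{6}$$
The variance of $M_{-J}(\mathbf y)$ is at least $(\sigma d/32)(p/2)=r^2/64$. By the Berry–Esseen bound,
$$\Pr[M_{-J}(\mathbf y)\ge r/8]\ge0.158-24/r\ge0.15.$$

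The derivative of $\tau/(1-\tau)$ is at most $16$ on $[0,3/4]$. Hence, by (4),
$$\mathbb E\big(M_J(\mathbf y)-M_{-J}(\mathbf y)\big)^2\le2\sigma d\cdot16\cdot\frac{2Jg}{d}\le2^{-13}r^2.$$
By Kolmogorov's inequality, the event $\max_i|M_i(\mathbf y)-M_{-J}(\mathbf y)|\ge r/16$ has probability at most $1/32$.

So a ladder has $\min_iM_i(\mathbf y)\ge r/16$ with probability at least $1/10$. By (1), except with probability at most $e^{-L/80}$,
$$\text{at least }L/20\text{ ladders have }\min_iM_i(\mathbf y)\ge r/16.\tag{7}$$

*2) An upper estimate for a fixed sign vector.* Let $\Phi(\mathbf y)$ be the average of $\max_i|M_i(\mathbf y)|$ over the $L$ ladders. This is a seminorm. Put $\rho=4r/\sqrt\gamma$, and fix $\mathbf v\in\mathcal N\cap\{0,\pm1\}^n$.

The variance of $M_J(\mathbf v)$ is at most $4.5\,kp\le\rho^2$, and its summands are bounded by $3\le\rho$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbb Ee^{\pm M_J(\mathbf v)/\rho}\le e$. Applying Doob's inequality to the submartingale $e^{|M_i(\mathbf v)|/(2\rho)}$, we obtain
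$$\mathbb E\exp\big(\max_i|M_i(\mathbf v)|/\rho\big)\le8e<e^4.$$
The ladders are independent. By Markov's inequality, except with probability at most $e^{-L}$,
$$\Phi(\mathbf v)\le5\rho.\tag{8}$$

We have $L\ge C_1\sigma d\lambda$. For sufficiently large $C_1$, a union bound shows that (7) and (8) hold for all the relevant vectors of $\mathcal N$ with probability at least $1-e^{-\sigma d}$. Assume from now on that they do.

*3) Passing to all vectors.* Let $\mathbf z$ be as in the lemma. Round each coordinate toward zero to a multiple of $\gamma$, and call the result $\mathbf y$. Since $\|\mathbf z\|_1\le\gamma k$, we have $\mathbf y\in\mathcal N$. The remainder $\mathbf z'=\mathbf z-\mathbf y$ satisfies
$$\|\mathbf z'\|_\infty\le\gamma,\qquad\|\mathbf z'\|_1\le2\sigma d\le\gamma k,\qquad\|\mathbf z'\|_2^2\le2\gamma\sigma d\le\sigma d/32.$$
It follows that
$$\|\mathbf y\|_2\ge\sqrt{\sigma d/8}-\sqrt{\sigma d/32}=\sqrt{\sigma d/32}.$$
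Also $\|\mathbf y\|_2^2\le\|\mathbf z\|_1\le2\sigma d$. So $\mathbf y$ satisfies (6), and hence (7).

The polytope $\{\mathbf v:\|\mathbf v\|_\infty\le1,\ \|\mathbf v\|_1\le k\}$ is the convex hull of the sign vectors in $\mathcal N$, and it contains $\mathbf z'/\gamma$. By (8),
$$\Phi(\mathbf z')\le5\gamma\rho=20\cdot2^{-15}r.$$
Therefore at most $640\cdot2^{-15}L<L/40$ ladders have $\max_i|M_i(\mathbf z')|>r/32$.

Together with (7), this leaves at least $L/40$ ladders with $M_i(\mathbf z)\ge r/32$ for every $i$. By (5) and $\tau_i\le3/4$, each of these ladders satisfies
$$\mathbf z(R_i)\ge r/128\ge3g\quad\text{for every }i.\qquad∎$$
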